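# Optimal coupling of permuted and i.i.d. samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ independent samples of total size $N$, how many observations must be changed, on average, to turn the pooled data into an i.i.d. sample from the mixture of the populations? Chung and Romano used a coupling of this kind, with $O(\sqrt N)$ changes for fixed $k$, to study permutation tests. We determine the optimal number for arbitrary populations and sample sizes, up to absolute constant factors and an additive error $O(k)$. It is $\sqrt N$ times an integral of trimmed Hilbert–Schmidt norms of a likelihood ratio kernel. For two samples the error is $O(1)$, and the integral is a squared Lorentz $L^{4/3,2}$ norm. For $k=o(\sqrt N)$, we obtain necessary and sufficient conditions for couplings with $O(\sqrt N)$ and with $o(\sqrt N)$ changes. The lower bound rests on a dimension-free construction of Lipschitz functions whose average curvature is aligned with a given quadratic form.

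*Key words and phrases.* Coupling, logarithmic Sobolev inequality, permutation test, Wasserstein distance.

## 1. Introduction

Suppose that $k$ independent samples are observed, the $i$th consisting of $n_i$ i.i.d. observations from a distribution $P_i$ on a standard Borel space $\mathcal X$. Put $N=\sum_i n_i$ and $p_i=n_i/N$, and let $Z=(Z_1,\ldots,Z_N)$ be the pooled data. A permutation distribution does not depend on the order of $Z$. It is therefore natural to compare $Z$, up to order, with an i.i.d. sample $\bar Z$ of size $N$ from $\bar P=\sum_i p_iP_i$. Define
$$
D(Z,\bar Z)=\min_\pi\#\{l: Z_l\ne\bar Z_{\pi(l)}\},\qquad W=\inf \mathrm E\,D(Z,\bar Z). \tag{1.1}
$$
The minimum is over permutations, and the infimum is over all couplings of $Z$ and $\bar Z$. Thus $W$ is the Wasserstein distance, for the Hamming metric, between the randomly permuted data and $\bar Z$.

Chung and Romano [4, Section 5.3] made such a coupling one of the foundations of their theory of robust permutation tests. They draw $N$ population labels independently and reuse the observations of each sample until it runs out. The expected number of new observations is at most $\frac12\sqrt{N(k-1)}$, and it has this order when the samples have equal sizes. Their construction does not use the form of the $P_i$. One may hope to do much better when the populations overlap, since an observation from one population can then stand in for an observation from another.

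The closest later work concerns divergences between the permuted sample and $\bar Z$; see Tang and Polyanskiy [13], Han and Niles-Weed [6] and Liang and Han [8]. Related total variation bounds are due to Roos [12]. Divergence bounds yield couplings through Marton's inequality [10]. For example, the permanent inequality of [6] gives
$$
W\le\Big\{\frac N2\sum_j\log\frac1{1-\lambda_j}\Big\}^{1/2}, \tag{1.2}
$$
where the $\lambda_j$ are the eigenvalues of the matrix $B(1)$ defined below. This route gives no lower bound. Moreover, Marton's inequality can give the wrong order even if the divergence is known exactly (Example 2.2).

Our aim is to find how far the coupling can be improved. We give matching upper and lower bounds on $W$, with absolute constants, apart from an additive term of order at most $k$. No moment, smoothness, overlap or spectral gap condition is needed.

The main theorem and examples are in Section 2. Section 3 treats two samples and a growing number of samples. Section 4 isolates the tools, the last of which is the main new ingredient. Proofs are collected in the Appendix.

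## 2. The cost of the optimal coupling

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Define $g:\mathcal X\to\mathbb R^k$ and a kernel $L$ by
$$
g_i=\sqrt{p_i}\Big(\frac{dP_i}{d\bar P}-1\Big),\qquad L(x,y)=g(x)^\top g(y).
$$
For a measurable weight $a:\mathcal X\to[0,1]$, let $B(a)=\int a\,gg^\top d\bar P$. Its Frobenius norm satisfies
$$
\|B(a)\|^2=\iint a(x)a(y)L(x,y)^2\,d\bar P(x)\,d\bar P(y). \tag{2.1}
$$
Let $h(u)$ be the smallest norm that can be reached by trimming away mass $u$, and integrate:
$$
h(u)=\inf\Big\{\|B(a)\|:\int(1-a)\,d\bar P\le u\Big\},\qquad \Psi=\int_0^1\frac{h(u)}{\sqrt u}\,du. \tag{2.2}
$$
Finally, put
$$
\kappa=1+\int|g|^2d\bar P=\sum_i p_i\int\Big(\frac{dP_i}{d\bar P}\Big)^2d\bar P .
$$
Since $p_i\,dP_i/d\bar P\le1$, we have $1\le\kappa\le k$. One may regard $\kappa$ as the effective number of distinct populations.

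**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for every $k$, all distributions $P_1,\ldots,P_k$ on a standard Borel space and all positive sample sizes,*
$$
c\sqrt N\,\Psi-C\kappa\ \le\ W\ \le\ C\sqrt N\,\Psi+C\kappa. \tag{2.3}
$$
*Equivalently, $W+\kappa\asymp\sqrt N\,\Psi+\kappa$.*

**Remark 2.1.** Suppose that the populations are fixed and not all equal, and that the $p_i$ stay away from zero, as in [4]. Then $\sup|g|^2$ is bounded, and $h(0)\ge(\kappa-1)/\sqrt k$ is bounded away from zero. Since $h(0)-u\sup|g|^2\le h(u)\le h(0)$, the integral $\Psi$ stays away from zero and infinity. So no coupling improves the order $\sqrt N$ in that setting.

**Remark 2.2.** Little is gained by replacing $\bar P$ with another distribution $P'$, such as the limiting mixture used in [4]. Let $W'$ be the optimal cost for an i.i.d. sample from $P'$. Comparing expected counts gives $N\sup_A|\bar P(A)-P'(A)|\le W'$. The triangle inequality then gives $W\le2W'$.

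**Example 2.1 (Many overlapping populations).** Take $k=2d$ samples of equal size on $\{-1,1\}^d$. Let their densities with respect to the uniform law be $1\pm\delta x_j$, for $j=1,\ldots,d$, where $0<\delta\le1$. Then $|g|^2=\delta^2$, and $B(1)$ has $d$ nonzero eigenvalues, all equal to $\delta^2/d$.

Every $B(a)$ has rank at most $d$ and trace $\delta^2\int a\,d\bar P$. Constant weights are therefore optimal in (2.2), and $h(u)=(1-u)\delta^2/\sqrt d$. As $\kappa\le2$,
$$
1+W\asymp1+\delta^2\sqrt{N/k}.
$$
The optimal cost falls as populations are added. In comparison, the coupling of [4] draws on the order of $\sqrt{Nk}$ new observations, and the right side of (1.2) is at least $\delta\sqrt{N/2}$.

**Example 2.2 (Differences on a rare event).** Take $k\ge2$ samples of equal size from $P_i=(1-\varepsilon)S_0+\varepsilon S_i$, where $S_0,\ldots,S_k$ are mutually singular. Here $|g|^2=k-1$ on a set of mass $\varepsilon$, and $g=0$ elsewhere. The matrix $B(1)$ has $k-1$ nonzero eigenvalues, all equal to $\varepsilon$. The preceding argument gives
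$$
h(u)=(\varepsilon-u)_+\sqrt{k-1},\qquad \Psi=\tfrac43\,\varepsilon^{3/2}\sqrt{k-1},\qquad\kappa=1+\varepsilon(k-1).
$$
Thus $W\asymp\varepsilon^{3/2}\sqrt{Nk}$ once this quantity exceeds a large multiple of $\kappa$. For $\varepsilon=1$, this is the order attained in [4].

For fixed $k$ and $\varepsilon$, the Kullback–Leibler divergence of the permuted sample from $\bar Z$ has lower limit at least
$$
\frac{k-1}2\{-\varepsilon-\log(1-\varepsilon)\}\ge\frac{(k-1)\varepsilon^2}4 .
$$
This follows from the central limit theorem for $\sum_l g(Z_l)$ and lower semicontinuity of the divergence. Marton's inequality can therefore give no better than $\varepsilon\sqrt{Nk}$. The trimming in (2.2) accounts for the missing factor $\sqrt\varepsilon$.

**Remark 2.3.** The term $\kappa$ in the lower bound cannot be replaced by an absolute constant. In Example 2.2, take $k=N$ and let the $S_i$ be point masses. The number of rare observations is $\operatorname{Binomial}(N,\varepsilon)$ in both samples. Given this number, $Z$ samples the rare points without replacement and $\bar Z$ samples them with replacement. Counting collisions gives $W\le N\varepsilon^2/2$. For $\varepsilon=N^{-1/2}$ this is bounded, while $\sqrt N\,\Psi\asymp N^{1/4}$.

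## 3. Consequences

### 3.1. Two samples

When $k=2$, the kernel has rank at most one, and the optimal trimming is explicit.

**Corollary 3.1.** *Consider samples of sizes $m$ and $n$ from $P$ and $Q$. Let $\delta^*$ be the nonincreasing rearrangement on $(0,1)$ of $|d(P-Q)/d\bar P|$ under $\bar P$. Then, uniformly in $P,Q,m$ and $n$,*
$$
1+W\asymp1+\frac{mn}{N^{3/2}}\int_0^1\sqrt s\;\delta^*(s)^2\,ds .
$$

The integral is the squared norm of $d(P-Q)/d\bar P$ in the Lorentz space $L^{4/3,2}(\bar P)$.

### 3.2. A growing number of samples

Let $\mathcal T_N$ be the class of statistics on $\mathcal X^N$ that change by at most $N^{-1/2}$ when one observation is changed. Write $\hat R^T_Z$ for the permutation distribution of $T$ computed from $Z$. Write $d_1$ for the Wasserstein distance of order one on the line.

**Corollary 3.2.** *Let $k$, the populations and the sample sizes depend on $N$. Assume $\kappa=o(\sqrt N)$, which holds if $k=o(\sqrt N)$.*

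*(i) Couplings with $\mathrm ED=O(\sqrt N)$ exist if and only if $\Psi=O(1)$. Couplings with $\mathrm ED=o(\sqrt N)$ exist if and only if $\Psi\to0$.*

*(ii) There are couplings for which $\sup_{T\in\mathcal T_N}\mathrm E\,d_1(\hat R_Z^T,\hat R^T_{\bar Z})\to0$ if and only if $\Psi\to0$.*

Part (ii) says when stability of a statistic is enough, by itself, to reduce its permutation distribution to the i.i.d. case. The condition fails for fixed distinct populations in fixed positive proportions. This is consistent with [4], whose results also use the cancellation in a difference of estimators.

## 4. Technical ingredients

### 4.1. Count vectors and smoothing

The first lemma lets us work on a finite sample space.

**Lemma 4.1.** *(i) Applying the same Markov kernel independently to every observation does not increase $W$.*

*(ii) There are measurable maps from $\mathcal X$ to finite sets for which the corresponding values of $W$, $\Psi$ and $\kappa$ converge to the original ones.*

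For the rest of this section, $\mathcal X$ is finite and $\bar P(x)>0$ for all $x$. Let $Q_l$ be the law of $Z_l$, and put
$$
\mu_l=Q_l-\bar P,\qquad\gamma_l=\frac{d\mu_l}{d\bar P},\qquad\beta_l=\frac1N\int\gamma_l^2\,d\bar P .
$$
Then
$$
\sum_l\mu_l=0,\qquad\sum_l\gamma_l(x)\gamma_l(y)=NL(x,y),\qquad\sum_l\beta_l=\kappa-1. \tag{4.1}
$$

Identify $x$ with the unit vector $e_x\in\mathbb Z^{\mathcal X}$. Products of signed measures will mean convolutions on $\mathbb Z^{\mathcal X}$, while product measures are written with $\otimes$. We write $G[f]=\int f\,dG$. For $0\le t\le1$, define
$$
G_t=\prod_l(\bar P+t\mu_l),\qquad G_t^{(l)}=\prod_{l'\ne l}(\bar P+t\mu_{l'}).
$$
The count vectors of $Z$ and $\bar Z$ have laws $G_1$ and $G_0$, and the derivative in $t$ is $\dot G_t=\sum_l\mu_lG_t^{(l)}$. Expansions of such products appear in [12], and the interpolation is in the spirit of Barbour's generator method [2].

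Put $\nabla_xf(\xi)=f(\xi+e_x)-f(\xi)$, and call $f$ *Lipschitz* if $|\nabla_xf|\le1$ for all $x$. Since $D$ is half the $\ell^1$ distance between count vectors, Kantorovich duality gives
$$
2W=\sup\{G_0[f]-G_1[f]:f\text{ Lipschitz on }\mathbb Z^{\mathcal X}\}. \tag{4.2}
$$

**Lemma 4.2.** *Let $u=1-t>0$, let $G$ be $G_t$ or $G_t^{(l)}$, and let $|\phi|\le1$. Then the function*
$$
T(x_1,\ldots,x_r)=\big((\delta_{x_1}-\bar P)\cdots(\delta_{x_r}-\bar P)\,G\big)[\phi]
$$
*satisfies $\int T^2d\bar P^{\otimes r}\le r!\,(Nu)^{-r}$. Consequently, for a signed measure $\mu$ on $\mathcal X$ with total mass zero,*
$$
|(\mu^rG)[\phi]|\le\sqrt{r!}\,\Big\{\frac1{Nu}\int\Big(\frac{d\mu}{d\bar P}\Big)^2d\bar P\Big\}^{r/2}. \tag{4.3}
$$

### 4.2. Trimming

The integral $\Psi$ enters the upper bound through the next estimate.

**Lemma 4.3.** *Let $r\in\{2,3\}$, and let $K$ and $T$ be functions on $\mathcal X^r$, with $T$ symmetric. Suppose that, for every weight $a$ and every $x$,*
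$$
\int a^{\otimes r}K^2\,d\bar P^{\otimes r}\le\|B(a)\|^2,\qquad\int T(x,\cdot)^2\,d\bar P^{\otimes(r-1)}\le1 .
$$
*Then $|\int KT\,d\bar P^{\otimes r}|\le C\Psi$.*

For the lower bound, we split $\mathcal X$ into regions on which no row of $L$ is much smaller than average. For nonempty $R\subset\mathcal X$, let
$$
\rho(R)=\|B(1_R)\|\big/\sqrt{\bar P(R)} .
$$

**Lemma 4.4.** *There is a partition $\mathcal R$ of $\mathcal X$ such that*
$$
\sum_{y\in R}L(x,y)^2\bar P(y)\ge\tfrac12\rho(R)^2\qquad(x\in R\in\mathcal R) \tag{4.4}
$$
*and*
$$
\Psi\le4\sqrt2\sum_{R\in\mathcal R}\bar P(R)\rho(R). \tag{4.5}
$$

### 4.3. Lipschitz functions with large curvature

The two count vectors have equal means and different covariances, so the natural test function in (4.2) is a quadratic form. Its gradient is controlled in mean square, but not uniformly, and a truncated gradient is in general no longer a gradient. The next lemma supplies a replacement with no logarithmic loss.

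**Lemma 4.5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\nu$ be a strictly positive measure of total mass $n$ on a finite set $R$, and let $H\ge1$. Let $M$ be a positive semidefinite kernel on $R$, with eigenvalues $\theta_r$ as an operator on $L^2(\nu)$. Assume*
$$
\sum_r\theta_r^2=n,\qquad\min_x\sum_yM(x,y)^2\nu(y)\ge\frac12,\qquad\sum_{\theta_r\le H}\theta_r^2\le\frac n8. \tag{4.6}
$$
*Then there is a family of smooth functions $F_U$ on $\mathbb R^R$ such that:*

*(i) For all $U$ and $x$, we have $|\partial_xF_U|\le1$ and $0\le\partial_x^2F_U\le1/H$.*

*(ii) Let $\xi$ be the count vector on $R$ of finitely many independent observations, which may fall outside $R$, with $\mathrm E\xi=\nu$. Let $Y=\xi+\Gamma$, where $\Gamma\sim N(0,\operatorname{diag}\nu)$ is independent of the observations. Then $U\mapsto\mathrm EF_U(Y)$ attains its minimum, and every minimizer satisfies*
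$$
\mathrm E\sum_{x,y}M(x,y)\,\partial_x\partial_yF_U(Y)\,\nu(x)\nu(y)\ge c_0n. \tag{4.7}
$$

The family does not depend on the law of $\xi$, although the minimizer does. The construction uses nested logarithms of exponential averages, one for each dyadic block of eigenvalues.

Several of its components are borrowed. The nested recursion is familiar from the Parisi formula for spin glasses [11]. Choosing a potential $U$ to fix a marginal distribution is the standard device of entropic projection [5]. Information bounds at several scales are used for suprema of random processes in [1, 9].

## 5. Conclusion

Up to absolute constants and an additive term $O(\kappa)$, the number of observations that separate $k$ pooled samples from an i.i.d. sample is $\sqrt N\,\Psi$. The coupling of Chung and Romano has the best order in $N$ for fixed distinct populations and comparable sample sizes. With many overlapping populations it can lose a factor of order $k$.

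Two limitations remain. When $\sqrt N\,\Psi$ is at most of order $\kappa$, the theorem gives only $W=O(\kappa)$, and Remark 2.3 shows that a different formula is needed there. Also, the upper bound comes from duality, so it does not provide an efficient way to simulate the coupling.

## Appendix: Proofs

**Proof of Lemma 4.1.** For (i), take any coupling and an optimal matching, and give matched equal observations the same output.

For (ii), we may assume $\mathcal X=[0,1]$. Round down to multiples of $2^{-m}$, and mark the resulting quantities by $m$. By (i), $W_m\le W$. Every weak limit point of optimal couplings of the rounded samples is a coupling of $Z$ and $\bar Z$. Since $D$ is lower semicontinuous, $W\le\liminf W_m$.

The function $g_m$ is the conditional expectation of $g$ given the rounded value, so $g_m\to g$ in $L^2(\bar P)$. Hence $\kappa_m\to\kappa$. In the definition of $h_m$ we may allow all measurable weights, because a weight can be replaced by its conditional expectation. Therefore
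$$
\sup_u|h_m(u)-h(u)|\le\int\|g_mg_m^\top-gg^\top\|\,d\bar P\to0,
$$
and $\Psi_m\to\Psi$. ∎

**Proof of Lemma 4.2.** We have $\bar P+t\mu_l=tQ_l+u\bar P$. Thus $G$ is a mixture of translates of $\bar P^{\,n}$, where $n\sim\operatorname{Binomial}(N',u)$ and $N'\in\{N-1,N\}$.

For one such translate, $T$ is the kernel of order $r$ in the Hoeffding decomposition [7] of a symmetric function, bounded by one, of $n+r$ i.i.d. variables. Orthogonality gives $\binom{n+r}r\int T^2d\bar P^{\otimes r}\le1$. The first claim follows from Jensen's inequality and
$$
\mathrm E\frac1{(n+1)\cdots(n+r)}\le\frac1{(N'+1)\cdots(N'+r)\,u^r}\le(Nu)^{-r}.
$$
If $\mu$ has mass zero, then $(\mu^rG)[\phi]=\int T\,d\mu^{\otimes r}$. The Cauchy–Schwarz inequality now gives (4.3). ∎

**Proof of Lemma 4.3.** For $j\ge1$, let $a_j'$ attain $h(2^{-j})$, and put $a_j=\inf_{i\ge j}a_i'$. Set $a_0=0$. Then $\int(1-a_j)\,d\bar P\le2^{1-j}$, so $a_j\uparrow1$. By (2.1), $\|B(a_j)\|\le h(2^{-j})$.

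The functions $\omega_j=a_j^{\otimes r}-a_{j-1}^{\otimes r}$ are nonnegative and sum to one. They satisfy
$$
\omega_j\le a_j^{\otimes r},\qquad\omega_j(x_1,\ldots,x_r)\le\sum_{i=1}^r\{1-a_{j-1}(x_i)\}.
$$
Hence, by Cauchy–Schwarz and the symmetry of $T$,
$$
\Big|\int KT\Big|\le\sum_{j\ge1}\Big(\int\omega_jK^2\Big)^{1/2}\Big(\int\omega_jT^2\Big)^{1/2}\le\sum_{j\ge1}h(2^{-j})\,(r2^{2-j})^{1/2}.
$$
The last sum is at most $C\Psi$ because $h$ is nonincreasing. ∎

**Proof of Lemma 4.4.** Choose $R_1$ to maximize $\rho$. Choose $R_2$ to maximize $\rho$ among subsets of $\mathcal X\setminus R_1$, and continue until $\mathcal X$ is exhausted. If $x\in R=R_i$, maximality gives
$$
\rho(R)^2\bar P(x)\le\|B(1_R)\|^2-\|B(1_{R\setminus\{x\}})\|^2\le2\bar P(x)\sum_{y\in R}L(x,y)^2\bar P(y).
$$
This is (4.4).

Represent the points of $\mathcal X$ by consecutive subintervals of $(0,1]$ of lengths $\bar P(x)$, listing first the points of $R_1$, then those of $R_2$, and so on. Let $\rho^*$ be the nonincreasing function equal to $\rho(R_i)$ on the part representing $R_i$.

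For $j\ge1$, let $a^{(j)}(x)$ be the fraction of the interval of $x$ that lies in $(2^{-j},2^{1-j}]$. By construction, every nonempty subset $R$ of the support of $a^{(j)}$ has $\rho(R)\le\rho^*(2^{-j})$. Write $a^{(j)}$ as the average of the indicators of its level sets. Jensen's inequality then gives
$$
\|B(a^{(j)})\|\le2^{-j/2}\rho^*(2^{-j}).
$$
The sum of the $a^{(j)}$ with $2^{1-j}>u$ is admissible for $h(u)$. By the triangle inequality,
$$
\Psi\le\sum_{j\ge1}2^{-j/2}\rho^*(2^{-j})\int_0^{2^{1-j}}\frac{du}{\sqrt u}=2\sqrt2\sum_{j\ge1}2^{-j}\rho^*(2^{-j})\le4\sqrt2\int_0^1\rho^*(s)\,ds .
$$
This is (4.5). ∎

**Proof of Lemma 4.5.** Norms and inner products in this proof are those of $L^2(\nu)$.

*Step 1: Construction.* Let $v_r$ be orthonormal eigenfunctions of $M$. Choose $J\ge1$ with $2^JH\ge\max_r\theta_r$, and put $\varepsilon=1/100$. For $1\le j\le J$, define
$$
b_j=2^{J-j}H,\qquad m_j=\varepsilon/b_j,\qquad\mathcal B_j=\{r:b_j<\theta_r\le2b_j\}.
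$$
Let $\Pi_j$ be the orthogonal projection onto the span of $\{v_r:r\in\mathcal B_j\}$. For $\sigma=(\sigma_1,\ldots,\sigma_J)$ with $\sigma_j\in\{-1,1\}^{\mathcal B_j}$, put
$$
w_j=\sum_{r\in\mathcal B_j}\sigma_{j,r}\theta_rv_r,\qquad w=\sum_jw_j,\qquad s_\sigma(x)=\operatorname{sign}w(x).
$$

The index $U$ ranges over real functions of $\sigma$ with average zero. For $z\in\mathbb R^R$, define recursively
$$
V_J(\sigma,z)=\sum_xs_\sigma(x)z_x-U(\sigma),
$$
$$
V_{j-1}(\sigma_{<j},z)=\frac1{m_j}\log\Big\{2^{-|\mathcal B_j|}\sum_{\sigma_j}e^{m_jV_j(\sigma_{\le j},z)}\Big\},
$$
and set $F_U=V_0$.

Given $z$, generate $\sigma_1,\ldots,\sigma_J$ in turn with conditional probabilities
$$
2^{-|\mathcal B_j|}\exp\{m_j(V_j-V_{j-1})\}.
$$
Write $\mathrm E_z$ for expectation under this law, and $q_j(\sigma_{\le j}\mid z)$ for its marginal probabilities.

Differentiating the recursion shows that
$$
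S_j(x):=\partial_xV_j=\mathrm E_z[s_\sigma(x)\mid\sigma_{\le j}].
$$
Thus the $\Delta_j=S_j-S_{j-1}$ are martingale differences, and
$$
\sum_j\mathrm E_z\Delta_j(x)^2\le1. \tag{A.1}
$$
A second differentiation gives
$$
\partial_x\partial_yV_{j-1}=\mathrm E_z[\partial_x\partial_yV_j+m_j\Delta_j(x)\Delta_j(y)\mid\sigma_{<j}].
$$
Since $V_J$ is affine in $z$, it follows that
$$
\partial_x\partial_yF_U(z)=\sum_jm_j\,\mathrm E_z[\Delta_j(x)\Delta_j(y)]. \tag{A.2}
$$
As $|S_0|\le1$ and $m_j\le1/H$, part (i) follows.

*Step 2: The minimizer makes $\sigma$ uniform.* The recursion implies
$$
F_U(z)\ge-\min_\sigma U(\sigma)-\sum_x|z_x|-\sum_j\frac{|\mathcal B_j|\log2}{m_j}.
$$
Hence $\mathrm EF_U(Y)\to\infty$ as $U$ tends to infinity among functions of average zero, and a minimizer exists. Fix one.

We have $\partial F_U(z)/\partial U(\sigma)=-q_J(\sigma\mid z)$. The first-order condition therefore says that $\mathrm Eq_J(\sigma\mid Y)$ does not depend on $\sigma$. From now on, draw $Y$ first, and then draw $\sigma$ from $q_J(\cdot\mid Y)$. The marginal law of $\sigma$ is uniform.

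*Step 3: An information bound across all scales.* Let $I_j$ be the mutual information between $\sigma_{\le j}$ and $Y$, with $I_0=0$. We claim that
$$
\sum_jI_j/m_j^2\le5n. \tag{A.3}
$$

The score is $\partial_x\log q_j=\sum_{i\le j}m_i\Delta_i(x)$. Its absolute value is at most $2\sum_im_i\le4\varepsilon<1$. By martingale orthogonality,
$$
\mathcal I_j(x,z):=\mathrm E_z(\partial_x\log q_j)^2=\sum_{i\le j}m_i^2\,\mathrm E_z\Delta_i(x)^2 .
$$
Since $m_{j+1}=2m_j$, (A.1) gives, for every $x$ and $z$,
$$
\sum_j\mathcal I_j(x,z)/m_j^2\le4/3. \tag{A.4}
$$

Write $\operatorname{Ent}(q)=\mathrm E[q\log q]-\mathrm Eq\,\log\mathrm Eq$, so that
$$
I_j=\sum_{\sigma_{\le j}}\operatorname{Ent}\{q_j(\sigma_{\le j}\mid Y)\}.
$$
We use three standard facts [3, Chapters 4–6].

- For a function of independent variables, $\operatorname{Ent}$ is at most the sum of the expected entropies taken in one variable at a time.
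- For a smooth positive function of $\Gamma$, the Gaussian logarithmic Sobolev inequality gives $\operatorname{Ent}(q)\le\frac12\sum_x\nu(x)\,\mathrm E[q(\partial_x\log q)^2]$.
- For any constant $q'>0$, $\operatorname{Ent}(q)\le\mathrm E[q\log(q/q')-q+q']$.

Apply the first fact to $\Gamma$ and the observations. By the second, $\Gamma$ contributes at most $\frac12\sum_x\nu(x)\,\mathrm E\,\mathcal I_j(x,Y)$ to $I_j$.

For the $l$th observation $X_l$, let $Y^{(l)}$ be $Y$ with that observation removed. Use the third fact with $q'=q_j(\sigma_{\le j}\mid Y^{(l)})$. If $X_l\notin R$, then $q=q'$. If $X_l=x\in R$, then
$$
\eta:=\log(q/q')=\int_0^1\partial_x\log q_j(\sigma_{\le j}\mid Y^{(l)}+ve_x)\,dv\in[-1,1].
$$
In that case $q\log(q/q')-q+q'=q(\eta-1+e^{-\eta})\le q\eta^2$. The bound on the score also gives $q\le e\,q_j(\sigma_{\le j}\mid Y^{(l)}+ve_x)$ for $0\le v\le1$. By Jensen's inequality, $X_l$ contributes at most
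$$
e\,\mathrm E\Big[1\{X_l\in R\}\int_0^1\mathcal I_j(X_l,Y^{(l)}+ve_{X_l})\,dv\Big].
$$
Divide by $m_j^2$, sum over $j$ and $l$, and use (A.4) and $\sum_l\mathrm P(X_l\in R)=n$. The total is at most $\frac43(\frac12+e)n\le5n$, which proves (A.3).

*Step 4: The drift is small.* Put $d_j=\mathrm E[w_j\mid\sigma_{<j},Y]$ and $d=\sum_jd_j$.

For any law on a discrete cube, the sum of the squared coordinate means is at most twice its relative entropy from the uniform law. This follows from subadditivity of Shannon entropy and Pinsker's inequality. Since $\sigma$ is marginally uniform, the conditional law of $\sigma_j$ given $(\sigma_{<j},Y)$ has expected relative entropy $I_j-I_{j-1}\le I_j$. Hence $\mathrm E\|d_j\|^2\le8b_j^2I_j$.

The $d_j$ lie in orthogonal subspaces, so (A.3) gives
$$
\mathrm E\|d\|^2\le40\varepsilon^2n. \tag{A.5}
$$

*Step 5: The curvature is large.* By (4.6) and Markov's inequality, $\sum_{\theta_r\le H}\theta_r^2v_r(x)^2\le1/4$ on a set of $\nu$-measure at least $n/2$. On that set, the row condition in (4.6) gives $\mathrm Ew(x)^2\ge1/4$. Because $\sigma$ is uniform, Khintchine's inequality gives $\mathrm E|w(x)|\ge\{\mathrm Ew(x)^2/3\}^{1/2}$. Therefore $\mathrm E\langle s_\sigma,w\rangle\ge n/7$. With (A.5) and $\|s_\sigma\|^2\le n$, we get
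$$
\mathrm E\langle s_\sigma,w-d\rangle\ge n/7-\sqrt{40}\,\varepsilon n\ge n/13 .
$$

Conditioning shows that
$$
\mathrm E\langle s_\sigma,w_j\rangle=\mathrm E\langle S_j,w_j\rangle,\qquad\mathrm E\langle s_\sigma,d_j\rangle=\mathrm E\langle S_{j-1},w_j\rangle .
$$
Since $w_j=\Pi_jw_j$ and $\sum_j\|w_j\|^2\le n$,
$$
\frac n{13}\le\sum_j\mathrm E\langle\Pi_j\Delta_j,w_j\rangle\le\Big(n\sum_j\mathrm E\|\Pi_j\Delta_j\|^2\Big)^{1/2}.
$$
By (A.2) and positive semidefiniteness, the left side of (4.7) equals
$$
\sum_jm_j\mathrm E\langle\Delta_j,M\Delta_j\rangle\ge\sum_jm_jb_j\,\mathrm E\|\Pi_j\Delta_j\|^2\ge\frac{\varepsilon n}{169}.
$$
This proves (ii) with $c_0=\varepsilon/169$. ∎

**Proof of Theorem 2.1, upper bound.** By Lemma 4.1, we may assume that $\mathcal X$ is finite. Let $f$ be Lipschitz. Adding three observations changes $f$ by at most $3$, so
$$
G_0[f]-G_1[f]\le6+\int_0^1|(\bar P^3\dot G_t)[f]|\,dt. \tag{A.6}
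$$
We have $\bar PG_t^{(l)}=G_t-t\mu_lG_t^{(l)}$. One use of this identity, together with $\sum_l\mu_l=0$, gives
$$
\bar P^3\dot G_t=-t\sum_l\bar P^2\mu_l^2G_t^{(l)}. \tag{A.7}
$$
Two further uses give
$$
\bar P^2\mu_l^2G_t^{(l)}=\bar P\mu_l^2G_t-t\mu_l^3G_t+t^2\mu_l^4G_t^{(l)}. \tag{A.8}
$$

Fix $u=1-t>0$, and let $\mathcal L=\{l:\beta_l\le u\}$. The function $\xi\mapsto\mu_l[f(\xi+\cdot)]$ is bounded by $2$. Hence a term of (A.7) with $l\notin\mathcal L$ contributes at most $4$.

For $l\in\mathcal L$, use (A.8). By (4.3) with $r=3$, its last term contributes at most $2\sqrt6\,(\beta_l/u)^{3/2}$. After integration over $u$, these two kinds of contribution total at most
$$
\sum_l(4+4\sqrt6)\beta_l\le C\kappa .
$$

It remains to bound, for $r=2,3$,
$$
\sum_{l\in\mathcal L}(\bar P^{3-r}\mu_l^rG_t)[f]=\int K_rT_r\,d\bar P^{\otimes r},
$$
where
$$
K_r=\sum_{l\in\mathcal L}\gamma_l^{\otimes r},\qquad T_r(x_1,\ldots,x_r)=\Big(\bar P^{3-r}G_t\prod_{i=1}^r(\delta_{x_i}-\bar P)\Big)[f].
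$$
For fixed $x$, the function $\xi\mapsto(\bar P^{3-r}(\delta_x-\bar P))[f(\xi+\cdot)]$ is bounded by $2$. Lemma 4.2 therefore gives
$$
\int T_r(x,\cdot)^2\,d\bar P^{\otimes(r-1)}\le C(Nu)^{1-r}.
$$
For $l,l'\in\mathcal L$ and any weight $a$, we have $|\int a\gamma_l\gamma_{l'}\,d\bar P|\le Nu$. By (2.1) and (4.1),
$$
\begin{aligned}
\int a^{\otimes r}K_r^2\,d\bar P^{\otimes r}
&=\sum_{l,l'\in\mathcal L}\Big(\int a\gamma_l\gamma_{l'}\,d\bar P\Big)^r\\
&\le(Nu)^{r-2}\sum_{l,l'=1}^N\Big(\int a\gamma_l\gamma_{l'}\,d\bar P\Big)^2
=(Nu)^{r-2}N^2\|B(a)\|^2 .
\end{aligned}
$$
After rescaling, Lemma 4.3 gives $|\int K_rT_r\,d\bar P^{\otimes r}|\le C\sqrt{N/u}\;\Psi$. Integrating over $u$ and using (A.6) and (4.2) proves the upper bound. ∎

**Proof of Theorem 2.1, lower bound.** Again let $\mathcal X$ be finite.

*Step 1: Erasure.* Replace each observation independently, with probability $1/2$, by a new symbol $o$. This does not increase $W$ or $\kappa$. It changes $h(u)$ to $h(2u)/2$ for $u\le1/2$ and to zero otherwise, so it multiplies $\Psi$ by $2^{-3/2}$. We may therefore assume that $\mathcal X$ contains a point $o$ with $\bar P(o)=1/2$ and $g(o)=0$.

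*Step 2: The test functions.* Put $\nu=N\bar P$, and take the partition of Lemma 4.4. Regions with $\rho(R)=0$ can be ignored. By (4.4), the other regions do not contain $o$. For each of them, set
$$
n_R=\nu(R),\qquad\tau_R=\frac{\rho(R)}{\sqrt N},\qquad M_R=\frac{L|_{R\times R}}{N\tau_R}.
$$
The first two conditions in (4.6) hold for $M_R$. Put $H=4/c_0$, and call $R$ *good* if the third holds as well.

If $R$ is not good, then $n_R\le8H\operatorname{tr}M_R$, and so
$$
\tau_Rn_R\le8H\int_R|g|^2d\bar P .
$$
Since $\tau_Rn_R=\sqrt N\,\bar P(R)\rho(R)$, (4.5) gives
$$
A:=\sum_{R\text{ good}}\tau_Rn_R\ge\frac{\sqrt N\,\Psi}{4\sqrt2}-8H\kappa. \tag{A.9}
$$

For $U=(U_R)$, let $F_U$ be the sum over good regions of the functions from Lemma 4.5, each applied to the coordinates in its own region. With $\Gamma\sim N(0,\operatorname{diag}\nu)$, define
$$
f_U(\xi)=\mathrm EF_U(\xi+\Gamma),\qquad\Lambda(t)=\min_UG_t[f_U].
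$$
The regions are disjoint, so each $f_U$ is Lipschitz and the minimization separates over regions. Every $G_t$ has mean $\nu$, so Lemma 4.5(ii) applies for every $t$.

Resampling each observation from $\bar P$ with probability $1/2$ maps $G_1$ to $G_{1/2}$ and preserves $G_0$. By Lemma 4.1(i) and (4.2),
$$
\Lambda(0)-\Lambda(1/2)\le2W. \tag{A.10}
$$

*Step 3: The derivative in $t$.* Fix $t\le1/2$, and let $f=f_U$ for a minimizer $U$ at $t$. Put $\alpha_l=\bar P+t\mu_l-\delta_o$. This measure has mass zero. Its density $1+t\gamma_l-2\cdot1_{\{o\}}$ has squared $L^2(\bar P)$ norm at most $1+N\beta_l$.

The function $f$ ignores the coordinate $o$, so $\delta_o$ acts as the unit in any convolution applied to $f$. In such convolutions we may therefore substitute
$$
G_t^{(l)}=G_t-\alpha_lG_t+\alpha_l^2G_t^{(l)}.
$$
Using $\sum_l\mu_l=0$, we obtain
$$
-\dot G_t[f]=t\sum_l(\mu_l^2G_t)[f]-\sum_l(\mu_l\alpha_l^2G_t^{(l)})[f]. \tag{A.11}
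$$
Apply (4.3) with $r=2$ to $\alpha_l$ and the function $\xi\mapsto\mu_l[f(\xi+\cdot)]$, which is bounded by $2$. The last sum in (A.11) then has absolute value at most
$$
4\sqrt2\sum_l(\beta_l+1/N)\le6\kappa .
$$

The difference $\nabla_x\nabla_yf$ vanishes unless $x$ and $y$ lie in the same good region. Hence, by (4.1),
$$
\sum_l(\mu_l^2G_t)[f]=\sum_{R\text{ good}}\tau_R\sum_{x,y\in R}M_R(x,y)\,G_t[\nabla_x\nabla_yf]\,\nu(x)\nu(y). \tag{A.12}
$$

*Step 4: From differences to derivatives.* Put $\Phi_x=\nabla_xF_U-\partial_xF_U$ and $\phi_x(\xi)=\mathrm E\Phi_x(\xi+\Gamma)$. By Lemma 4.5(i), both are bounded by $1/(2H)$. Moreover,
$$
\nabla_x\nabla_yf-\partial_x\partial_yf=\nabla_y\phi_x+\partial_x\phi_y. \tag{A.13}
$$

Gaussian integration by parts gives $\partial_x\phi_y(\xi)=\mathrm E[\Phi_y(\xi+\Gamma)\Gamma_x]/\nu(x)$. By Bessel's inequality, for every $y$ and $\xi$,
$$
\sum_x\nu(x)\{\partial_x\phi_y(\xi)\}^2\le\frac1{4H^2}.
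$$

Next, fix $x$ and consider the function $y\mapsto G_t[\nabla_y\phi_x]$. By Lemma 4.2 with $r=1$, its variance under $\bar P$ is at most $1/(2NH^2)$. It vanishes at $o$, which has mass $1/2$, so its second moment is at most twice its variance. Thus
$$
\sum_y\nu(y)\{G_t[\nabla_y\phi_x]\}^2\le\frac1{H^2}.
$$

It follows that the $G_t$-expectation of (A.13) has $L^2(\nu\otimes\nu)$ norm at most $3\sqrt{n_R}/(2H)$ on $R\times R$. The kernel $M_R$ has norm $\sqrt{n_R}$. By (4.7), each inner sum in (A.12) is therefore at least
$$
c_0n_R-\frac{3n_R}{2H}\ge\frac{c_0n_R}2 .
$$
Returning to (A.11), we conclude that
$$
-\dot G_t[f]\ge\tfrac12c_0tA-6\kappa. \tag{A.14}
$$

*Step 5: Integration.* The signed measure $\ddot G_t$ has mass zero, is supported on count vectors of total $N$, and has total variation at most $4N^2$. Hence $|\ddot G_t[f_U]|\le C_N$ for a constant $C_N$ that does not depend on $t$ or $U$. With $f$ chosen at $t$ as above, Taylor's formula gives
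$$
\Lambda(t+\eta)\le G_{t+\eta}[f]\le\Lambda(t)+\eta\,\dot G_t[f]+C_N\eta^2 .
$$
Sum over a grid of mesh $\eta$ in $[0,1/2]$, use (A.14), and let $\eta\to0$. This gives
$$
\Lambda(0)-\Lambda(1/2)\ge\frac{c_0A}{16}-3\kappa .
$$
Together with (A.9) and (A.10), this proves the lower bound. ∎

**Proof of Corollary 3.1.** Put $p=m/N$, $q=n/N$ and $\delta=d(P-Q)/d\bar P$. Then $g=\sqrt{pq}\,\delta\,(\sqrt q,-\sqrt p)^\top$, so $\|B(a)\|=pq\int a\delta^2d\bar P$. The best trimming removes the largest values of $|\delta|$, which gives
$$
h(u)=pq\int_u^1\delta^*(s)^2ds,\qquad\Psi=2pq\int_0^1\sqrt s\,\delta^*(s)^2ds .
$$
Now apply Theorem 2.1 with $\kappa\le2$. ∎

**Proof of Corollary 3.2.** Part (i) is immediate from (2.3).

For (ii), match $Z$ and $\bar Z$ optimally and apply the same random permutation to both. This shows that $d_1(\hat R^T_Z,\hat R_{\bar Z}^T)\le D/\sqrt N$ for every $T\in\mathcal T_N$. So $\Psi\to0$ is sufficient.

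Conversely, Lemma 4.1(ii) and (4.2) give a bounded symmetric $T\in\mathcal T_N$ with
$$
\mathrm ET(\bar Z)-\mathrm ET(Z)\ge\frac W{2\sqrt N}.
$$
Its permutation distributions are point masses at $T(Z)$ and $T(\bar Z)$. Under every coupling, therefore, $\mathrm E\,d_1(\hat R_Z^T,\hat R^T_{\bar Z})\ge W/(2\sqrt N)$. By (2.3), this can tend to zero only if $\Psi\to0$. ∎
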